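# A short proof of global convergence for the line search exact penalty method with bi-object strategy

Claude

*Autonomous unpublished manuscript*

**Highlights**

- One lower bound on the step length gives all three cases of the convergence theorem.
- The search direction is controlled by comparison with one fixed vector.
- The bound on the directions, taken for granted in the original proof, is proved where needed when the penalty parameter grows by a fixed factor.

**Abstract.** Chen and Dai classified the limit points of their line search exact penalty method with bi-object strategy (LSBO), assuming twice continuously differentiable data, bounded iterates, and bounded, uniformly positive definite model Hessians. This paper gives a short, self-contained proof of their theorem, in which one estimate replaces three separate analyses of the line search. The two assertions on feasible limit points are proved for every admissible choice of the penalty parameter. The assertion on infeasible limit points is proved when the search directions are bounded, as the original proof tacitly assumes. It is also proved when the penalty parameter is raised by a fixed factor, as in the original implementation. An example shows that this assertion can fail if neither condition is imposed.

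*MSC:* 65K05, 49M37, 90C30

*Keywords:* Nonlinear constrained optimization; Exact penalty methods; Funnel methods; Global convergence

## 1. Introduction

In this paper, we revisit the convergence theory of the algorithm LSBO of Chen and Dai [3] for the problem

$$
\min f(x)\quad \text{s.t.}\quad c_i(x)\ge 0,\quad i\in\mathcal I=\{1,\dots,m\}, \tag{1.1}
$$

with twice continuously differentiable functions $f,c_i:\mathbb R^n\to\mathbb R$.

The algorithm draws on two families of methods. Exact penalty methods with steering rules, such as that of Byrd et al. [1], raise the penalty parameter until the search direction makes enough progress toward linearized feasibility. Penalty-free methods judge the objective and the constraint violation separately, by a filter [4,5,10] or by a decreasing bound on the violation, called a funnel [6,7]. LSBO computes its direction as in [1]. It accepts steps by means of the funnel of Gould and Toint [6] and a switching condition of the kind used by Wächter and Biegler [10].

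The main result on LSBO is [3, Theorem 4.8]. It distinguishes three cases according to the behavior of the funnel. Its proof, the only one we know, consists of six lemmas and a quoted result on the funnel, and it analyzes the line search anew in each case. The longest case locates an interval of step lengths that would give an objective-reducing iteration, in the manner of Fletcher et al. [4]. Kiessling et al. [7] give a streamlined analysis of a related funnel method, also based on [4]. Their stationarity proof treats trust regions only, and they leave infeasible limit points to a restoration phase, so it does not cover LSBO.

The proof presented here rests on one observation. Near a point that violates the conclusion of the theorem, and for bounded directions, the accepted step length is at least a fixed multiple of

- the constraint violation, if the iteration aims at feasibility;
- the funnel width, if the iteration aims at the objective.

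Each case of the theorem contradicts this in a few lines. The individual tools are standard and appear in [3]: comparison with a strictly feasible descent direction (see also [4]), Taylor estimates at the last rejected trial step, and summation of the decreases of $f$. The saving comes from the common lower bound. No interval of good step lengths has to be located, and the active branch of the funnel update need not be identified. Beyond elementary calculus and convexity, only Farkas' lemma is used.

One hypothesis needs comment. The proofs of Lemmas 4.4, 4.6 and 4.7 in [3] use a bound $\|d_k\|\le M_d$ on the search directions, which is neither proved nor listed among the assumptions. We prove parts (a) and (c) of the theorem without it. We prove part (b) under this bound, and also without it for the penalty update implemented in [3]. If arbitrarily large increases of the penalty parameter are allowed and the bound is dropped, part (b) is false.

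The paper is arranged as follows. Section 2 recalls the algorithm, and Section 3 gives the assumptions and the properties of the funnel. The theorem is proved in Section 4. Section 5 contains the counterexample.

## 2. Description of algorithm

Let $[a]^-=\max\{0,-a\}$ and $v(x)=\sum_{i\in\mathcal I}[c_i(x)]^-$. At an iterate $x_k$, write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and $v_k=v(x_k)$. Given a positive definite matrix $B_k$, set

$$
\begin{gathered}
m_k(d)=\sum_{i\in\mathcal I}[c_i(x_k)+\nabla c_i(x_k)^Td]^-,\qquad \phi_k(d)=g_k^Td+\tfrac12d^TB_kd,\\
q_k(d,\sigma)=f_k+\phi_k(d)+\sigma m_k(d).
\end{gathered}\tag{2.1}
$$

The function $m_k$ is convex and nonnegative, and $m_k(0)=v_k$. Let $d_k(\sigma)$ minimize $q_k(\cdot,\sigma)$ over $\mathbb R^n$. Let $e_k$ minimize $m_k$ over the box $\|d\|_\infty\le\Delta_k$, and put $\theta_k=v_k-m_k(e_k)\ge0$. The steering tests for a penalty parameter $\sigma$ are

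$$v_k-m_k(d_k(\sigma))\ge\delta_1\theta_k, \tag{2.2}$$

$$m_k(d_k(\sigma))=0\quad\text{if } m_k(e_k)=0, \tag{2.3}$$

$$q_k(0,\sigma)-q_k(d_k(\sigma),\sigma)\ge\delta_2\sigma\theta_k. \tag{2.4}$$

Once a direction $d_k$ is chosen, denote the predicted reductions of $f$ and $v$ by

$$p_k=-g_k^Td_k,\qquad r_k=v_k-m_k(d_k).$$

The line search uses four conditions on a step length $\alpha\in(0,1]$:

$$v(x_k+\alpha d_k)\le v_k^{\max}, \tag{2.5}$$

$$\alpha p_k>\delta v_k^{s_v}, \tag{2.6}$$

$$f(x_k+\alpha d_k)\le f_k-\eta_f\alpha p_k, \tag{2.7}$$

$$v(x_k+\alpha d_k)\le v_k-\eta_v\alpha r_k. \tag{2.8}$$

If the switching condition (2.6) holds, then $\alpha$ is *acceptable* when it satisfies (2.5) and (2.7). If (2.6) fails, then $\alpha$ is acceptable when it satisfies (2.5) and (2.8). An iteration is of *$f$-type* if its accepted step length satisfies (2.6), and of *$c$-type* otherwise.

**Algorithm LSBO** [3]

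**Step 0.** Choose $x_0$, constants $\delta>0$, $s_v>1$ and $\delta_1,\delta_2,\eta_f,\eta_v,\epsilon,\beta,\beta_1,\beta_2\in(0,1)$, and bounds $0<\sigma_{\min}\le\sigma_{\max}$, $0<\Delta_{\min}\le\Delta_{\max}$. Take $v_0^{\max}>0$ with $v_0^{\max}\ge v_0$. Set $k=0$.

**Step 1.** Choose $B_k$, $\sigma_k\in[\sigma_{\min},\sigma_{\max}]$ and $\Delta_k\in[\Delta_{\min},\Delta_{\max}]$. Stop if $\|d_k(\sigma_k)\|\le\epsilon$ and $v_k\le\epsilon$. Stop also if $\theta_k=0<v_k$.

**Step 2.** Starting from $\sigma_+=\sigma_k$, raise $\sigma_+$ if necessary so that it passes (2.2)–(2.4). Set $d_k=d_k(\sigma_+)$.

**Step 3.** Let $\alpha_k$ be the largest acceptable number among $1,\beta,\beta^2,\dots$. Set $x_{k+1}=x_k+\alpha_kd_k$.

**Step 4.** After an $f$-type iteration, keep $v_{k+1}^{\max}=v_k^{\max}$. After a $c$-type iteration, set

$$v_{k+1}^{\max}=\max\{\beta_1v_k^{\max},\ v_{k+1}+\beta_2(v_k-v_{k+1})\}. \tag{2.9}$$

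Increase $k$ by one and return to Step 1.

**Remark.** Steps 1 and 2 condense Steps 1–5 of [3]. The requirement on $v_0^{\max}$ is implicit in [3, Lemma 3.1]. Of the three steering tests, only (2.2) is used below as a property of $d_k$. The proofs therefore apply whether or not the other two are enforced.

## 3. Basic properties

Throughout Sections 3 and 4, the algorithm is supposed to generate an infinite sequence, as in [3, Theorem 4.8]. We also keep the standing assumption of [3].

**Assumption A.**

A1 The functions $f$ and $c_i$, $i\in\mathcal I$, are of class $C^2$ on $\mathbb R^n$.

A2 The sequence $\{x_k\}$ is bounded.

A3 There are constants $0<\mu_{\min}<\mu_{\max}$ with $\mu_{\min}\|d\|^2\le d^TB_kd\le\mu_{\max}\|d\|^2$ for all $k$ and $d$.

Step 2 does not say how far the penalty parameter may be raised. This matters only for infeasible limit points, and for those we use the following.

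**Assumption B.** At least one of the following holds.

B1 The sequence $\{d_k\}$ is bounded.

B2 Step 2 raises $\sigma_+$ by repeated multiplication by a fixed $\tau>1$, and only as long as a steering test fails.

Condition B1 is the bound used in the proofs of [3]. Condition B2, with $\tau=10$, is the update used in [3, Section 5].

By the definition of $d_k(\sigma)$,

$$\phi_k(d_k(\sigma))+\sigma m_k(d_k(\sigma))\le\phi_k(s)+\sigma m_k(s)\quad\text{for all } s\in\mathbb R^n. \tag{3.1}$$

By Assumption A, $G=\sup_k\|g_k\|$ is finite and

$$\phi_k(d)\ge\tfrac12\mu_{\min}\|d\|^2-G\|d\|. \tag{3.2}$$

Thus an upper bound on $\phi_k(d_k)$ gives a bound on $\|d_k\|$.

Let $\mathcal C=\{k\mid v_{k+1}^{\max}\ne v_k^{\max}\}$. The next lemma bounds (2.9) by a single convex combination, which has the form of the funnel update in [7].

**Lemma 3.1.** *For all $k$ we have $v_k\le v_k^{\max}$ and $0<v_{k+1}^{\max}\le v_k^{\max}$, so $\tilde v=\lim_kv_k^{\max}$ exists. The set $\mathcal C$ consists exactly of the $c$-type iterations. If $\mathcal C$ is infinite, then both $v_k$ and $v_{k+1}$ tend to $\tilde v$ as $k\to\infty$ in $\mathcal C$.*

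**Proof.** We argue by induction, assuming $v_k\le v_k^{\max}$ and $v_k^{\max}>0$. An $f$-type iteration leaves the bound unchanged and preserves both properties by (2.5).

Let iteration $k$ be of $c$-type. If $v_k>0$, then $\theta_k>0$ by Step 1, so (2.2) and (2.8) give $v_{k+1}<v_k$. If $v_k=0$, they give $v_{k+1}=0$. In both cases $v_{k+1}\le v_k$ and $v_{k+1}<v_k^{\max}$. With $b=\max\{\beta_1,\beta_2\}$, formula (2.9) yields $v_{k+1}^{\max}>0$ and

$$v_{k+1}\le v_{k+1}^{\max}\le b\,v_k^{\max}+(1-b)v_{k+1}<v_k^{\max}.$$

This completes the induction and identifies $\mathcal C$. It also shows that, for $k\in\mathcal C$,

$$\frac{v_{k+1}^{\max}-b\,v_k^{\max}}{1-b}\le v_{k+1}\le v_k\le v_k^{\max}.$$

Both outer terms tend to $\tilde v$. □

## 4. Global convergence

For a point $x^*$, let $m_*$ be the model $m_k$ of (2.1) with $x^*$ in place of $x_k$, and let $\mathcal A(x^*)=\{i\in\mathcal I\mid c_i(x^*)=0\}$.

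**Definition 4.1.** A point $x^*$ is an *infeasible stationary point* if $v(x^*)>0$ and $d=0$ minimizes $m_*$. A feasible point $x^*$ is a *KKT point* if $\nabla f(x^*)$ is a nonnegative combination of the vectors $\nabla c_i(x^*)$, $i\in\mathcal A(x^*)$. It satisfies *MFCQ* if some vector $s_0$ has $\nabla c_i(x^*)^Ts_0>0$ for all $i\in\mathcal A(x^*)$. We call a point *critical* if it is an infeasible stationary point, a KKT point, or a feasible point at which MFCQ fails.

In the next three lemmas, $\mathcal K$ is an infinite index set along which $x_k$ converges to a point $x^*$.

**Lemma 4.2.** *Suppose that $x^*$ is not critical. Then there is $\gamma\in(0,1)$ such that*

$$r_k\ge\delta_1\theta_k\ge\gamma v_k\quad\text{for all large }k\in\mathcal K. \tag{4.1}$$

*If $x^*$ is feasible, then moreover $p_k\ge\gamma$ for all large $k\in\mathcal K$, and $\{d_k\}_{k\in\mathcal K}$ is bounded.*

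**Proof.** The first inequality in (4.1) is (2.2).

(I) Let $x^*$ be infeasible. Some $s$ has $m_*(s)<v(x^*)$, and by convexity we may take $\|s\|_\infty\le\Delta_{\min}$. Choose $\rho\in(0,1)$ with $m_*(s)<(1-\rho)v(x^*)$. By continuity, $\theta_k\ge v_k-m_k(s)\ge\rho v_k$ for large $k\in\mathcal K$. Take $\gamma=\delta_1\rho$.

(II) Let $x^*$ be feasible. Since it is not a KKT point, Farkas' lemma gives $s_1$ with $\nabla f(x^*)^Ts_1<0$ and $\nabla c_i(x^*)^Ts_1\ge0$ for $i\in\mathcal A(x^*)$. Adding a small positive multiple of the MFCQ vector $s_0$ makes all these inequalities strict. A small positive multiple $s$ of the resulting vector satisfies $\|s\|_\infty\le\Delta_{\min}$ and

$$c_i(x^*)+\nabla c_i(x^*)^Ts>0\quad(i\in\mathcal I),\qquad \nabla f(x^*)^Ts+\tfrac12\mu_{\max}\|s\|^2<-\gamma$$

for some $\gamma\in(0,\delta_1]$. By continuity, $m_k(s)=0$ and $\phi_k(s)<-\gamma$ for large $k\in\mathcal K$. Hence $\theta_k=v_k$, which gives (4.1). Moreover, (3.1) gives $\phi_k(d_k)<-\gamma$, whatever the value of $\sigma_+$. Therefore $p_k\ge\gamma$, and the directions are bounded by (3.2). □

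The following lemma is the only analysis of backtracking that we need. Put

$$w_k=\begin{cases}v_k,&k\in\mathcal C,\\ v_k^{\max},&k\notin\mathcal C.\end{cases}$$

By Lemma 3.1, $w_k\le v_k^{\max}\le v_0^{\max}$.

**Lemma 4.3.** *Suppose that $x^*$ is not critical and that $\{d_k\}_{k\in\mathcal K}$ is bounded. Then there is $\kappa>0$ such that*

$$\alpha_k\ge\kappa w_k\quad\text{for all large }k\in\mathcal K. \tag{4.2}$$

**Proof.** The segments $[x_k,x_k+d_k]$, $k\in\mathcal K$, lie in a compact set. The function $[\,\cdot\,]^-$ is Lipschitz and $m_k$ is convex. So Taylor's theorem gives $L>0$ such that, for $k\in\mathcal K$ and $t\in[0,1]$,

$$
\begin{aligned}
f(x_k+td_k)&\le f_k-tp_k+Lt^2,\\
v(x_k+td_k)&\le m_k(td_k)+Lt^2\le v_k-tr_k+Lt^2.
\end{aligned}\tag{4.3}
$$

Let $k\in\mathcal K$ be large. Either $\alpha_k=1$, or the step length $t=\alpha_k/\beta\le1$ was rejected for one of three reasons.

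(i) *Condition (2.5) fails at $t$.* By (4.3), (4.1) and $v_k\le v_k^{\max}$,

$$v_k^{\max}<(1-\gamma t)v_k^{\max}+Lt^2.$$

Hence $Lt>\gamma v_k^{\max}\ge\gamma w_k$.

(ii) *Conditions (2.6) and (2.8) fail at $t$.* Then (2.6) also fails at the smaller step length $\alpha_k$, so $k\in\mathcal C$ and $w_k=v_k$. By (4.3) and (4.1),

$$Lt>(1-\eta_v)r_k\ge(1-\eta_v)\gamma w_k.$$

(iii) *Condition (2.6) holds at $t$ and (2.7) fails.* By (4.3), $Lt>(1-\eta_f)p_k$. If $x^*$ is feasible, then $p_k\ge\gamma$. Otherwise (2.6) gives $p_k>\delta v_k^{s_v}\ge\delta(v(x^*)/2)^{s_v}>0$.

In every case, $\alpha_k$ is at least a fixed positive constant or a fixed positive multiple of $w_k$. Since $w_k\le v_0^{\max}$, (4.2) follows. □

The last lemma has no counterpart in [3], and a reader who grants the bound B1 used there may skip it. The fact that steering keeps the penalty parameter under control near a nonstationary infeasible point goes back to [1]. A similar comparison with $e_k$ bounds the direction in [8, Lemma 3.4].

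**Lemma 4.4.** *Suppose that $x^*$ is infeasible and not critical, and that Assumption B holds. Then $\{d_k\}_{k\in\mathcal K}$ is bounded.*

**Proof.** Only B2 needs an argument. Since $\{e_k\}$ is bounded, A3 and (3.2) give $M$ with $\phi_k(e_k)-\phi_k(d)\le M$ for all $k$ and $d$. In particular $\phi_k(e_k)\le M$. Taking $s=e_k$ in (3.1), we get, for every $\sigma>0$,

$$
\begin{gathered}
v_k-m_k(d_k(\sigma))\ge\theta_k-M/\sigma,\qquad q_k(0,\sigma)-q_k(d_k(\sigma),\sigma)\ge\sigma\theta_k-M,\\
\phi_k(d_k(\sigma))\le M+\sigma m_k(e_k).
\end{gathered}
$$

For large $k\in\mathcal K$, $\theta_k$ is bounded away from zero by (4.1). So the first two inequalities imply (2.2) and (2.4) for all $\sigma\ge\bar\sigma$, where $\bar\sigma$ does not depend on $k$. If $m_k(e_k)>0$, then (2.3) is vacuous, and B2 gives $\sigma_+\le\max\{\sigma_{\max},\tau\bar\sigma\}$. Since $m_k(e_k)\le v_0^{\max}$, the product $\sigma_+m_k(e_k)$ is bounded on $\mathcal K$, whether or not $m_k(e_k)$ vanishes. The third inequality and (3.2) finish the proof. □

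We now obtain the theorem of Chen and Dai.

**Theorem 4.5.** *Let $\{x_k\}$ be an infinite sequence produced by LSBO under Assumption A.*

(a) *If $\mathcal C$ is finite, then every limit point of $\{x_k\}$ is feasible, and it is a KKT point of (1.1) or violates MFCQ.*

(b) *If $\mathcal C$ is infinite, $\lim_kv_k^{\max}>0$ and Assumption B holds, then every limit point of $\{x_k\}_{k\in\mathcal C}$ is an infeasible stationary point.*

(c) *If $\mathcal C$ is infinite and $\lim_kv_k^{\max}=0$, then every limit point of $\{x_k\}_{k\in\mathcal C}$ is feasible, and it is a KKT point of (1.1) or violates MFCQ.*

**Proof.** Let $x_k\to x^*$ along $\mathcal K$, where $\mathcal K\subseteq\mathcal C$ in (b) and (c). In each case we determine $v(x^*)$ and show that $x^*$ is critical.

(a) For large $k$, the iteration is of $f$-type and $w_k=\tilde v>0$. By (2.7) and (2.6),

$$f_k-f_{k+1}\ge\eta_f\alpha_kp_k>\eta_f\delta v_k^{s_v}\ge0.$$

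Since $\{f_k\}$ is bounded, it converges, so $\alpha_kp_k\to0$ and $v_k\to0$. Thus $x^*$ is feasible. If it were not critical, Lemmas 4.2 and 4.3 would give $\alpha_kp_k\ge\kappa\gamma\tilde v$ for large $k\in\mathcal K$, a contradiction.

(b) By Lemma 3.1, $v(x^*)=\tilde v>0$. If $x^*$ were not critical, (2.8) and Lemmas 4.2–4.4 would give

$$v_k-v_{k+1}\ge\eta_v\alpha_kr_k\ge\eta_v\kappa\gamma v_k^2$$

for large $k\in\mathcal K$. By Lemma 3.1, the left side tends to zero and the right side to $\eta_v\kappa\gamma\tilde v^2>0$, a contradiction.

(c) By Lemma 3.1, $v_k\to0$, so $x^*$ is feasible. Condition (2.6) fails at $\alpha_k$ for $k\in\mathcal C$. If $x^*$ were not critical, Lemmas 4.2 and 4.3 would therefore give

$$\kappa\gamma v_k\le\gamma\alpha_k\le\alpha_kp_k\le\delta v_k^{s_v}$$

for large $k\in\mathcal K$. Since $\alpha_k>0$, this forces $v_k>0$, and then $v_k^{s_v-1}\ge\kappa\gamma/\delta$. This is impossible because $s_v>1$ and $v_k\to0$. □

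## 5. A counterexample

In this section, we show that Assumption B cannot be deleted from Theorem 4.5(b). Very long directions force very short steps, and the iterates stall. This mechanism is known for Newton-type line search methods from Powell [9] and Byrd et al. [2].

**Example 5.1.** Write $x=(y,z)$ and consider

$$\min\ -2y\quad\text{s.t.}\quad -y\ge0,\quad -1-z^2\ge0.$$

Take $x_0=(1,\frac12)$, $B_k=I$, $\sigma_k=\Delta_k=1$, $\beta=\frac12$ and $\eta_v=\frac78$. The remaining parameters are arbitrary. We construct a run in which every iterate satisfies

$$0<z\le\tfrac12,\qquad z+\tfrac12\le y\le1. \tag{5.1}$$

Let $x_k=(y,z)$ satisfy (5.1), and put $h=(1+z^2)/(2z)\ge1$. Then $v_k=y+1+z^2>1$ and, for $d=(\xi,\zeta)$,

$$m_k(d)=\max\{0,\,y+\xi\}+\max\{0,\,1+z^2+2z\zeta\}.$$

We have $m_k(e_k)=(1-z)^2<v_k$, so $\theta_k>0$ and the algorithm does not stop. Minimizing in each coordinate gives $d_k(1)=(1,-2z)$ and $m_k(d_k(1))=v_k+1-4z^2\ge v_k$. Hence (2.2) fails at $\sigma_k$, and the penalty parameter must be raised.

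For $\sigma\ge\max\{2+y,\,h/(2z)\}$ we have $d_k(\sigma)=(-y,-h)$ and $m_k(d_k(\sigma))=0$. Since $\theta_k\le v_k$, all three steering tests hold for large $\sigma$. Step 2 may therefore return $d_k=(-y,-h)$, and so may Step 5 of [3].

For this direction, $p_k=-2y<0$, $r_k=v_k$ and

$$v(x_k+\alpha d_k)=(1-\alpha)v_k+\alpha^2h^2,\qquad \alpha\in(0,1].$$

So (2.6) never holds, and $\alpha$ is acceptable exactly when $\alpha h^2\le v_k/8$. The unit step is rejected because $v_k\le9/4$. Consequently $v_k/16<\alpha_kh^2\le v_k/8$. Since $2zh\le v_k\le4zh$, we get $z/8<\alpha_kh\le z/2$. Therefore

$$\tfrac12z\le z_{k+1}<\tfrac78z,\qquad 0<y-y_{k+1}=\alpha_ky\le\alpha_kh=z-z_{k+1},$$

and $x_{k+1}$ again satisfies (5.1).

This run is infinite and satisfies Assumption A. All its iterations are of $c$-type, and $v_k^{\max}\ge v_k>1$. The iterates converge to a point $(y^*,0)$ with $y^*\ge\frac12$. There $v$ is differentiable with gradient $(1,0)$, so the limit is not an infeasible stationary point.

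## 6. Conclusion

We have derived the three cases of the convergence theorem for LSBO from the single estimate (4.2). Under the bound on the directions used in [3], the whole proof consists of Lemmas 3.1, 4.2 and 4.3 and three short contradictions. The assertions on feasible limit points do not need that bound. When the penalty parameter is raised by a fixed factor, all three assertions hold under Assumption A alone. Example 5.1 shows that the assertion on infeasible limit points does not extend to unrestricted increases.
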